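# How Many Harmonics Does Bi-stability Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled oscillators can be steered to binary phases, and hence to cuts of a graph, by the shape of their coupling function alone. The couplings proposed for this purpose have a corner, and in simulations they are replaced by a few terms of their Fourier series. We determine how many harmonics are needed. To make every local minimum binary on all connected weighted graphs with at most $n\ge5$ vertices, the least number of harmonics is exactly the largest odd integer not exceeding $n$. An explicit coupling attains this number, and its gradient flow converges to a binary state from almost every initial condition. To make only the global minima binary, the least number is $\frac2\pi\sqrt n+\frac{2}{\pi^2}\log n+O(1)$. The same construction shows that the best random rounding ratio available with $N$ harmonics is $1-(1+o(1))/(\pi N)^2$, whereas truncating the triangular wave loses at least $1/(\pi^2N)$.

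## 1. Introduction

A continuous dynamical system that is used to solve a discrete problem must at some point commit to a discrete answer. The rank-two relaxation of max-cut (Burer et al., 2002) leaves this step to an external rounding procedure in the style of Goemans and Williamson (1995). Oscillator-based Ising machines (Wang and Roychowdhury, 2019) build it into the dynamics, through an injected signal that pulls each phase towards $0$ or $\pi$.

Tong and Muehlebach (2023) observed that this *bi-stability* can also come from the interaction between the oscillators. They replace the cosine in the energy by a coupling whose rounding ratio equals one, such as $g_2(x)=1-2x^2/\pi^2$. They prove that the global minimizers are then binary whenever the maximum cut is unique. A ratio of one forces a corner at $x=\pi$, so their simulations use a ten-term Fourier expansion of $g_2$. On a graph with one hundred vertices this smooth coupling still produced a binary state, although that state was only a local minimum. Their theorem covers neither the truncation nor local minima. This raises the question that we study: how many harmonics guarantee bi-stability for $n$ oscillators?

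General couplings for max-cut were introduced by Steinerberger (2023). He showed that their rounding ratio can approach one, worked with a truncated triangular wave, and asked which couplings give a favorable landscape. Erementchouk et al. (2023) analyzed the non-smooth triangular wave itself, whose terminal states need not be binary but give the same cut value for every rounding direction. For synchronization, Sarlette and Sepulchre (2009) and Mallada and Tang (2013) showed that a potential whose convex region has half-width of order $1/n$ makes every connected network of $n$ oscillators synchronize almost globally. We borrow their cut argument as a first step. It does not suffice for max-cut, because uncut edges pull against cut edges and can hold a non-binary state in equilibrium. We are not aware of earlier bounds on the number of harmonics that bi-stability requires.

We give sharp answers for three versions of the question, summarized in Table 1. For local minima, we construct a coupling for which every non-binary equilibrium has an explicit direction of negative curvature. For global minima, we introduce a non-uniform random rounding in which $g_2$ reappears with its corner rounded off. In both cases the matching lower bounds come from cycles.

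| Requirement | Least number of harmonics | Result |
|---|---|---|
| all local minima are binary | $2\lceil n/2\rceil-1$ for $n\ge5$ | Thm. 3 |
| all global minima are binary | $\frac2\pi\sqrt n+\frac2{\pi^2}\log n+O(1)$ | Thm. 10 |
| rounding ratio at least $1-\varepsilon$ | $(1+o(1))/(\pi\sqrt\varepsilon)$ | Cor. 11 |

*Table 1: The cost of three requirements on a coupling. The first two refer to all networks with at most $n$ vertices. Logarithms are natural.*

## 2. Couplings with finitely many harmonics

### 2.1 The energy and two notions of bi-stability

A *network* is a connected simple graph with edge set $E$ and positive edge weights $A=(a_{ij})$. Let $\mathcal G_N$ be the set of couplings
$$g(x)=\sum_{k=0}^Nc_k\cos kx\qquad\text{with}\qquad |g|\le1,\quad g(0)=1,\quad g(\pi)=-1 .$$
These are the admissible couplings of Steinerberger (2023) and Tong and Muehlebach (2023) that use only the first $N$ harmonics. The oscillators follow the gradient flow $\dot\theta=-\nabla L$ of
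$$L(\theta;A,g)=\sum_{\{i,j\}\in E}a_{ij}\,g(\theta_i-\theta_j).$$
Since $L$ is invariant under a common rotation, we call $\theta$ *binary* if all differences $\theta_i-\theta_j$ lie in $\pi\mathbb Z$.

**Definition 1.** A coupling is *$n$-bi-stable* if, on every network with at most $n$ vertices, every local minimizer of $L$ is binary. It is *$n$-exact* if the same holds for every global minimizer. We write $N_{\rm bi}(n)$ and $N_{\rm ex}(n)$ for the least $N$ such that $\mathcal G_N$ contains a coupling of the respective kind.

It is convenient to measure angles from the anti-phase position. We therefore associate with $g$ the *potential* $u$ and the rescaled energy $U$,
$$u(t)=\frac{1+g(\pi+t)}2,\qquad U(\theta)=\sum_{\{i,j\}\in E}a_{ij}\,u(\theta_i-\theta_j-\pi).$$
The function $u$ is even, takes values in $[0,1]$, and satisfies $u(0)=0$ and $u(\pi)=1$. The energy $U$ differs from $L/2$ by a constant. At a binary configuration it equals the weight of the uncut edges, so a binary global minimizer is a maximum cut.

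Bernstein's inequality states that $\|T'\|_\infty\le N\|T\|_\infty$ for trigonometric polynomials of degree at most $N$. For $g\in\mathcal G_N$ it gives
$$|u''|\le N^2/2,\qquad |u''''|\le N^4/2. \tag{1}$$

### 2.2 Truncation does not preserve bi-stability

On an unweighted cycle of length $m$, the *twisted state* $\theta_j=jx$ with $mx\in2\pi\mathbb Z$ is an equilibrium. Its Hessian is $g''(x)$ times the graph Laplacian, so it is a local minimizer whenever $g''(x)>0$.

**Example 2.** Let $g$ be the Fourier series of $g_2$ truncated after the tenth harmonic. Then
$$g''(x)=\frac8{\pi^2}\sum_{k=1}^{10}\cos k(\pi-x),\qquad g''\Big(\frac{4\pi}7\Big)=\frac4{\pi^2}\Big(\frac1{\sin(3\pi/14)}-1\Big)>0 .$$
This coupling therefore has a stable non-binary state already on the $7$-cycle.

## 3. How many harmonics make every stable state binary?

**Theorem 3.** Let $n\ge5$, and let $\nu$ be the largest odd integer with $\nu\le n$. Then $N_{\rm bi}(n)=\nu$. For the coupling defined in (2) below and every network with at most $n$ vertices, the gradient flow converges to a binary configuration from almost every initial condition.

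We construct the coupling in Sec. 3.1, show that it is bi-stable in Sec. 3.2, and prove the lower bound in Sec. 3.3.

### 3.1 An explicit coupling

Put $\delta=\pi/\nu$ and
$$C(t)=\frac{\cos^2(\nu t/2)}{\cos t-\cos\delta}.$$
The numerator is a polynomial of degree $\nu$ in $\cos t$ that vanishes at $\cos\delta$, so $C$ is a cosine polynomial of degree $\nu-1$. Functions of this type are classical in the extremal problems of Fejér, Chernykh and Logan; see also Babenko (2016). We define
$$q(t)=\int_0^tC(y)\cos\frac y2\,dy,\qquad u(t)=\lambda\int_0^tq(y)\cos\frac y2\,dy,\qquad g(x)=2u(\pi-x)-1, \tag{2}$$
where $\lambda$ is chosen so that $u(\pi)=1$.

**Proposition 4.** The coupling (2) is well defined and belongs to $\mathcal G_\nu$. It satisfies $u'>0$ on $(0,\pi)$ and $u''<0$ on $[\delta,\pi]$. Moreover,
$$\frac{u''(t)}{u'(t)}<\frac\nu2\cot\frac{\nu t}2\qquad\text{for }0<t<\delta, \tag{3}$$
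$$\frac{u''(t)}{u'(t)}\le-\frac12\tan\frac t2\qquad\text{for }\delta\le t<\pi. \tag{4}$$

*Proof.* The function $q$ is a linear combination of $\sin((k-\frac12)t)$ with $1\le k\le\nu$. Hence $q(t)\cos(t/2)$ is a sine polynomial of degree at most $\nu$, and its integral is a cosine polynomial of degree at most $\nu$.

The polynomial $C$ vanishes at the $\nu$ equally spaced points $(2k+1)\delta$. Its degree is less than $\nu$, so its mean equals its average over these points, and $\int_0^\pi C=0$. Also, $C>0$ on $[0,\delta)$ and $C\le0$ on $[\delta,\pi]$. Thus $q$ increases on $[0,\delta]$ and then decreases to
$$q(\pi)=\int_0^\pi C(y)\Big(\cos\frac y2-\cos\frac\delta2\Big)dy>0 .$$
It follows that $q>0$ on $(0,\pi]$. Hence $\lambda>0$, $u'>0$ on $(0,\pi)$, and $g\in\mathcal G_\nu$.

On $(0,\pi)$ we have
$$\frac{u''}{u'}=\frac{q'}q-\frac12\tan\frac t2 .$$
Since $q'\le0$ on $[\delta,\pi]$, this proves (4). At the endpoint, $u''(\pi)=-\lambda q(\pi)/2<0$.

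For (3), write $q'(t)=R(t)\cos(\nu t/2)$ with
$$R(t)=\frac{\cos(t/2)\cos(\nu t/2)}{\cos t-\cos\delta}.$$
Since $\nu$ is odd, the numerator is a polynomial of degree $(\nu+1)/2$ in $\cos t$. Its roots are $\cos((2k+1)\delta)$ for $0\le k\le(\nu-1)/2$. Hence $R$ is a positive multiple of $\prod_{k=1}^{(\nu-1)/2}\big(\cos t-\cos((2k+1)\delta)\big)$, which is positive and decreasing on $[0,\delta]$. For $0<t<\delta$ we obtain
$$q(t)\ge R(t)\int_0^t\cos\frac{\nu y}2\,dy=\frac2\nu R(t)\sin\frac{\nu t}2 .$$
Thus $q'/q\le\frac\nu2\cot(\nu t/2)$, and (3) follows. ∎

### 3.2 Every non-binary equilibrium is unstable

Near a binary state, the cut edges resist a spreading of the phases and the uncut edges favor it. We stretch each gap between consecutive phases by an amount that (3) allows, and show with (4) that this is enough for the uncut edges to prevail.

**Proposition 5.** Consider the coupling (2) on a network with at most $\nu+1$ vertices. If $\nabla U(\theta)=0$ and $\nabla^2U(\theta)\succeq0$, then $\theta$ is binary.

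*Proof.* Call an edge *locked* if $\theta_i-\theta_j$ lies at distance less than $\delta$ from $\pi$ on the circle. The locked edges form a connected spanning subgraph. Otherwise, let $v$ be the indicator vector of one of its components. At least one edge leaves this component, and $u''<0$ on all such edges, so $v^\top\nabla^2U\,v<0$. This is the cut argument of Mallada and Tang (2013).

Choose a spanning tree of locked edges and a proper two-coloring $b_i\in\{0,1\}$ of this tree. Following the tree, we find real numbers $\phi_i$ with
$$\theta_i\equiv\phi_i+\pi b_i\pmod{2\pi},\qquad |\phi_i-\phi_j|<\delta\ \text{ on tree edges}.$$
A path in the tree has at most $\nu$ edges. If its endpoints have the same color, its length is even and hence at most $\nu-1$. Therefore
$$|\phi_i-\phi_j|<\pi\ \text{ for all }i,j,\qquad |\phi_i-\phi_j|<\pi-\delta\ \text{ if }b_i=b_j. \tag{5}$$

Suppose that $\theta$ is not binary. Then the $\phi_i$ take distinct values $y_0<\dots<y_r$ with $1\le r\le\nu$. Each gap $\gamma_k=y_k-y_{k-1}$ is crossed by a tree edge, so $\gamma_k<\delta$. Define
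$$\rho(\gamma)=\frac2\nu\tan\frac{\nu\gamma}2\quad(0\le\gamma<\delta),\qquad v_i=\sum_{k\ge1:\;y_k\le\phi_i}\rho(\gamma_k).$$

Fix an edge, oriented so that $x=\phi_i-\phi_j\ge0$, and put $w=v_i-v_j$. Then $x$ is a sum of at most $\nu$ gaps, and $w$ is the sum of their images under $\rho$. The function $\rho$ is convex with $\rho(0)=0$, and therefore superadditive. Jensen's inequality, after padding with zeros to $\nu$ terms, and superadditivity give
$$w\ge\nu\rho(x/\nu)=2\tan\frac x2,\qquad\text{and}\qquad w\le\rho(x)\ \text{ if }x<\delta. \tag{6}$$

We now compute the contribution of this edge to $v^\top\nabla^2U\,v-v^\top\nabla U$. It is zero if $x=0$. If $x>0$, then $w>0$ and there are two cases.

- If $b_i\ne b_j$, the edge has energy $a_{ij}u(x)$ and contributes $a_{ij}w\,\big(wu''(x)-u'(x)\big)$. For $x<\delta$, this is strictly negative by (3) and the upper bound in (6). For $\delta\le x<\pi$, it is strictly negative because $u''(x)<0<u'(x)$.
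- If $b_i=b_j$, the edge has energy $a_{ij}u(\pi-x)$ and contributes $a_{ij}w\,\big(wu''(\pi-x)+u'(\pi-x)\big)$. By (5), inequality (4) applies at $\pi-x$. The contribution is thus at most $a_{ij}w\,u'(\pi-x)\big(1-\frac w2\cot\frac x2\big)$, which is non-positive by the lower bound in (6).

Some tree edge has $x>0$ and falls under the first case. Hence $v^\top\nabla^2U\,v<v^\top\nabla U=0$, a contradiction. ∎

Since $n\le\nu+1$, this proves $N_{\rm bi}(n)\le\nu$.

The claim about the flow follows from two standard facts. First, every trajectory of a real-analytic gradient flow on a compact manifold converges to an equilibrium (Łojasiewicz, 1984). Second, for a $C^1$ diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set (Lee et al., 2019). By Prop. 5, every non-binary equilibrium is such a fixed point of the time-one map.

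### 3.3 Why do fewer harmonics fail? A view from cycles

Throughout this subsection $g\in\mathcal G_N$ is arbitrary and $h=g''$. The function $g$ is analytic and non-constant, with a maximum at $0$ and a minimum at $\pi$. Consequently $h<0$ immediately to the right of $0$, and $h>0$ immediately to the left of $\pi$.

**Proposition 6.** Let $g$ be $\nu$-bi-stable and $3\le m\le\nu$. There are no $x_1,\dots,x_m\in(0,\pi)$ with
$$x_1+\dots+x_m\in2\pi\mathbb Z,\qquad h(x_1)\ge0,\qquad h(x_2),\dots,h(x_m)>0 .$$

*Proof.* We first note that $g'\le0$ on $[0,\pi]$. Indeed, if $g(x)<g(y)$ for some $0\le x<y\le\pi$, the minimum of $g$ over $[0,y]$ is attained in the interior. This gives a non-binary local minimizer for a single edge. In particular, $g'<0$ at every point of $(0,\pi)$ where $h\neq0$.

Suppose that such $x_i$ exist. If $g'(x_1)=0$, then $g'$ has a local maximum at $x_1$, so $h>0$ immediately to the left of $x_1$. In that case we decrease $x_1$ slightly and increase $x_2$ by the same amount. We may thus assume that $g'(x_i)<0$ for all $i$.

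Give the $i$-th edge of an $m$-cycle the weight $a_i=-1/g'(x_i)$, and choose $\theta$ with $\theta_i-\theta_{i-1}\equiv x_i$. The two forces at each vertex cancel, so $\theta$ is an equilibrium. The Hessian form $\sum_ia_ih(x_i)(v_i-v_{i-1})^2$ is positive for every non-constant $v$. By rotation invariance, $\theta$ is a local minimizer, and it is not binary. ∎

*Proof of the lower bound in Thm. 3.* Suppose that $g\in\mathcal G_{\nu-1}$ is $\nu$-bi-stable. Then $h$ is a non-zero polynomial of degree at most $\nu-1$ in $\cos x$. Put $K=(\nu-1)/2$ and $z_k=2\pi k/\nu$ for $0\le k\le K$.

We have $h(z_0)\le0$. Prop. 6 with $\nu$ copies of $z_k$ gives $h(z_k)\le0$ for $k\ge1$. Since $h$ has mean zero and degree less than $\nu$, we also have $h(z_0)+2\sum_{k=1}^Kh(z_k)=0$. Therefore
$$h(z_0)=h(z_1)=\dots=h(z_K)=0. \tag{7}$$

Call $k\in\{1,\dots,K\}$ *positive* if $h>0$ immediately to the right of $z_k$. We claim that no $k$ is positive. Given a positive $k$, let $r$ be the least integer with $rk>\nu/2$. Then $rk<\nu$, so $j=\nu-rk$ lies in $\{1,\dots,K\}$. For small $\epsilon>0$, take
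$$x_1=z_j,\qquad r\text{ copies of }z_k+2\epsilon,\qquad\text{two copies of }\pi-r\epsilon .$$
These $r+3$ numbers sum to $4\pi$, which contradicts Prop. 6 if $r+3\le\nu$. Since $r\le(\nu+1)/2$, this proves the claim for $\nu\ge7$. It also covers $\nu=5$ and $k=2$, where $r=2$.

In the remaining case, $\nu=5$ and $k=1$ is positive. Prop. 6 with four copies of $\pi/2$ gives $h(\pi/2)\le0$, so $h$ has a zero in $(z_1,\pi/2]$. Since $k=2$ is not positive, $h$ also has a zero in $(z_2,\pi)$. Together with (7), this gives five distinct zeros in $[0,\pi]$, which is impossible in degree four. The claim follows.

Thus $h<0$ immediately to the right of each of $z_0,\dots,z_K$. Each interval $(z_{k-1},z_k]$ therefore contains an even number of zeros of $h$, counted with multiplicity. By (7), it contains at least two. There is one more zero in $(z_K,\pi)$, where $h$ changes sign. Hence $h$ has at least $2K+1=\nu$ zeros in $(0,\pi)$, which exceeds its degree. ∎

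**Remark 7.** Restricting to unweighted graphs saves at most two harmonics. The derivation of (7) needs only twisted states on the unweighted cycle. If $g\in\mathcal G_{\nu-3}$, it applies to both of the coprime lengths $\nu$ and $\nu-2$. It then yields $1+\frac{\nu-1}2+\frac{\nu-3}2=\nu-1$ distinct zeros of $h$ in $[0,\pi)$, which is impossible. For $n=100$, the least number of harmonics is thus $99$ with weights, and between $97$ and $99$ without.

## 4. How many harmonics make every ground state binary?

Far fewer harmonics are needed if only the global minimizers have to be binary. The usual random rounding cannot show this. It leaves an edge at distance $t$ from anti-phase uncut with probability $t/\pi$, while a smooth potential charges that edge only $O(t^2)$. We therefore bias the random line against the narrow gaps of the configuration. Define
$$\Psi_n(s)=\min\{2s-s^2,\;ns^2\},\qquad 0\le s\le1 .$$
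With $t=\pi s$, the first branch is exactly the potential of $g_2$. The second branch rounds off its corner.

**Proposition 8.** For every configuration of at most $n$ phases there is a random line through the origin with the following property. Any two phases at circular distance $\pi(1-s)$ lie on the same side with probability at most $\Psi_n(s)$. Consequently, a coupling is $n$-exact if
$$u(\pi s)>\Psi_n(s)\qquad\text{for all }0<s<1. \tag{8}$$

*Proof.* The phases divide the circle $\mathbb R/\pi\mathbb Z$ of lines into at most $n$ open arcs. Let their lengths be $\pi\gamma_k>0$, so that $\sum_k\gamma_k=1$. For an index set $I$, write $\gamma(I)=\sum_{k\in I}\gamma_k$, and likewise for other vectors. Consider the vectors $p$ with
$$p_k\le n\gamma_k^2\ \text{ for all }k,\qquad p(I)\ge\gamma(I)^2\ \text{ for all }I .$$
They form a compact set of positive vectors, which contains $(n\gamma_k^2)_k$ by the Cauchy–Schwarz inequality. Choose $p$ in this set with the least total mass, and call $I$ *tight* if $p(I)=\gamma(I)^2$. By minimality, every index lies in a tight set.

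We now use the standard uncrossing argument for supermodular functions (cf. Shapley, 1971). If $I$ and $J$ are tight, then
$$p(I\cup J)=p(I)+p(J)-p(I\cap J)\le\gamma(I)^2+\gamma(J)^2-\gamma(I\cap J)^2\le\gamma(I\cup J)^2,$$
so $I\cup J$ is tight. Hence the full index set is tight, and $p$ is a probability vector.

Pick the line from arc $k$ with probability $p_k$. For two phases at distance $\pi(1-s)$, the arcs that fail to separate them form a set $I$ with $\gamma(I)=s$. We have $p(I)\le n\sum_{k\in I}\gamma_k^2\le ns^2$, and also $p(I)=1-p(I^c)\le1-(1-s)^2$. This proves the first statement.

Now assume (8), and note that its two sides agree at $s=0$ and $s=1$. A non-binary configuration $\theta$ on a connected graph has an edge with $0<s<1$. Hence $U(\theta)$ strictly exceeds the expected weight of the edges left uncut by the random line. Some binary configuration therefore has lower energy than $\theta$. ∎

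The next proposition supplies a coupling of low degree that satisfies (8). Its proof is in the appendix.

**Proposition 9.** For all sufficiently large $n$, condition (8) holds for some $g\in\mathcal G_N$ with $N\le\frac2\pi\sqrt n+\frac2{\pi^2}\log n+18$.

A single unweighted odd cycle shows that both growing terms are needed.

**Theorem 10.** As $n\to\infty$,
$$N_{\rm ex}(n)=\frac2\pi\sqrt n+\frac2{\pi^2}\log n+O(1).$$
The same formula holds if only unweighted graphs are considered.

*Proof.* The upper bound follows from Props. 8 and 9. For the lower bound we may assume that $n$ is large and odd, since $N_{\rm ex}$ is non-decreasing. Put $\ell=n-1$ and let $g\in\mathcal G_N$ be $n$-exact. We may also assume $N^2\le\ell$, since otherwise the bound already holds.

On the unweighted $n$-cycle, every binary configuration leaves an edge uncut. By exactness, $U\ge1$ for all configurations. For $0\le s\le1$, give one edge the phase difference $\pi+\pi s$ and each other edge the difference $\pi+\pi(1-s)/\ell$. These sum to $(n+1)\pi\in2\pi\mathbb Z$, so
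$$u(\pi s)+\ell\,u\big(\pi(1-s)/\ell\big)\ge1 .$$
For $0\le y\le\pi/\ell$, Taylor's theorem and (1) give
$$u(y)\le\tfrac12u''(0)y^2+\tfrac1{48}N^4y^4\le\tfrac12\big(u''(0)+1\big)y^2 .$$
Set $\kappa=\pi^2(u''(0)+1)/(2\ell)$. Then $u(\pi s)\ge1-\kappa(1-s)^2$. Taking $s=0$ shows that $\kappa\ge1$, and hence
$$u(\pi s)\ge2s-s^2-(\kappa-1). \tag{9}$$
By (1), $\kappa\ge1$ also implies $N^2\ge4\ell/\pi^2-2$. In particular, $\log N=\frac12\log n+O(1)$.

We next use an interpolation formula in the style of Riesz (1914). The function $T(t)=u(t)/(1-\cos t)$ is a cosine polynomial of degree less than $N$, with $T(0)=u''(0)$. Thus $\sum_{k=0}^{2N-1}(-1)^kT(k\pi/N)=0$, that is,
$$u''(0)=\sum_{k=1}^{2N-1}(-1)^{k+1}\,\omega_k\,u(k\pi/N),\qquad\omega_k=\frac1{2\sin^2(k\pi/2N)}. \tag{10}$$
Applying (10) to $\sin^2(Nt/2)$ shows that the $\omega_k$ with odd $k$ sum to $N^2/2$. The odd terms of (10) therefore total at most $N^2/2$.

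The $\omega_k$ with even $k$ sum to $\frac12\sum_{j=1}^{N-1}\sin^{-2}(j\pi/N)=(N^2-1)/6$, and $\omega_{2j}\ge N^2/(2\pi^2j^2)$. By (9) and the symmetry $j\leftrightarrow N-j$,
$$\begin{aligned}\sum_{j=1}^{N-1}\omega_{2j}\,u(2\pi j/N)&\ge\sum_{1\le j<N/2}\frac{N^2}{\pi^2j^2}\Big(\frac{4j}N-\frac{4j^2}{N^2}\Big)-(\kappa-1)\frac{N^2}6\\&=\frac4{\pi^2}N\log N-O(N)-(\kappa-1)\frac{N^2}6 .\end{aligned}$$
Substituting into (10) yields
$$\frac{2\ell}{\pi^2}+(\kappa-1)\Big(\frac{2\ell}{\pi^2}-\frac{N^2}6\Big)\le\frac{N^2}2-\frac4{\pi^2}N\log N+O(N).$$
The second term on the left is non-negative, because $N^2\le\ell$ and $\pi^2<12$. We drop it, multiply by two, and take square roots using $\sqrt{N^2+y}\le N+y/(2N)$. This gives
$$\frac2\pi\sqrt\ell\le N-\frac4{\pi^2}\log N+O(1)=N-\frac2{\pi^2}\log n+O(1).\qquad∎$$

The same couplings are asymptotically optimal for ordinary random rounding. Steinerberger (2023) showed that, on any graph, rounding a global minimizer with a uniform line achieves in expectation at least the fraction
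$$\alpha(g)=\inf_{0<x\le\pi}\frac2\pi\,\frac{x}{1-g(x)}=\inf_{0\le s<1}\frac{1-s}{1-u(\pi s)}$$
of the maximum cut.

**Corollary 11.** As $N\to\infty$,
$$\sup_{g\in\mathcal G_N}\alpha(g)=1-\frac{1+o(1)}{\pi^2N^2}.$$

*Proof.* Put $\eta=1/(\pi N)^2$. By (1), $u(\pi s)\le s^2/(4\eta)$. Choosing $s=2\eta$ gives $\alpha(g)\le(1-2\eta)/(1-\eta)\le1-\eta$.

Conversely, Prop. 9 provides $g\in\mathcal G_N$ satisfying (8) for some $n=(1+o(1))\pi^2N^2/4$. For $s\ge1/n$ we have $\Psi_n(s)\ge s$, so the quotient defining $\alpha(g)$ is at least one. For $s<1/n$ we have $\Psi_n(s)=ns^2\ge s-1/(4n)$, so
$$1-u(\pi s)\le1-s+\frac1{4n}\le(1-s)\Big(1+\frac1{4(n-1)}\Big).$$
Hence $\alpha(g)\ge1-1/(4(n-1))$. ∎

For comparison, Steinerberger's example is a normalized truncation of the triangular wave $\sum_{k\text{ odd}}k^{-2}\cos kx$. In degree $N$, such a truncation satisfies $|g''|\le N$. The first half of the proof, with $\eta=1/(\pi^2N)$, then gives $\alpha(g)\le1-1/(\pi^2N)$. Truncation thus needs at least of order $1/\varepsilon$ harmonics for a ratio of $1-\varepsilon$, where of order $1/\sqrt\varepsilon$ suffice.

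**Remark 12.** Bi-stability guarantees a cut, but not a large one. Let $n\ge5$ be odd and let $g$ be $n$-exact with $g''(\pi)>0$, as is the coupling (2). A maximum cut of the $n$-cycle is then a global minimizer. Testing its Hessian with a vector that grows linearly along the $n-1$ cut edges gives $g''(\pi)\ge(n-1)|g''(0)|$.

Now take the complete graph on $n-1$ vertices and the cut that isolates one vertex. On vectors that vanish at this vertex, the Hessian form is at least $\big(g''(\pi)-(n-2)|g''(0)|\big)\|v\|^2$, which is positive for $v\neq0$. So even this minimum cut is a local minimizer.

## 5. Conclusion

We determined how many harmonics a coupling needs in order to binarize $n$ oscillators without an injected signal. Binary ground states require $\frac2\pi\sqrt n+\frac2{\pi^2}\log n+O(1)$ harmonics. Binary stable states require exactly the largest odd integer not exceeding $n$, for $n\ge5$. Between these two thresholds, a coupling can encode max-cut exactly and must still have non-binary local minimizers on some network.

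Both thresholds are worst-case statements driven by long cycles. They leave open how many harmonics suffice from a random initial condition on a random graph, which is the setting in which Tong and Muehlebach (2023) observed bi-stability with ten terms.

## References

A. G. Babenko. On an extremal problem for polynomials with fixed mean value. *Ural Mathematical Journal*, 2(1):3–8, 2016.

S. Burer, R. D. C. Monteiro, and Y. Zhang. Rank-two relaxation heuristics for max-cut and other binary quadratic programs. *SIAM Journal on Optimization*, 12:503–521, 2002.

M. Erementchouk, A. Shukla, and P. Mazumder. Self-contained relaxation-based dynamical Ising machines. arXiv:2305.06414, 2023.

M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM*, 42:1115–1145, 1995.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

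S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Università di Bologna, 115–117, 1984.

E. Mallada and A. Tang. Synchronization of weakly coupled oscillators: coupling, delay and topology. arXiv:1303.7248, 2013.

M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresbericht der DMV*, 23:354–368, 1914.

A. Sarlette and R. Sepulchre. Synchronization on the circle. arXiv:0901.2408, 2009.

L. S. Shapley. Cores of convex games. *International Journal of Game Theory*, 1:11–26, 1971.

S. Steinerberger. Max-Cut via Kuramoto-type oscillators. *SIAM Journal on Applied Dynamical Systems*, 22:730, 2023. arXiv:2102.04931.

G. Tong and M. Muehlebach. A dynamical systems perspective on discrete optimization. *Learning for Dynamics and Control*, 2023. arXiv:2305.08536.

T. Wang and J. Roychowdhury. OIM: Oscillator-based Ising machines for solving combinatorial optimisation problems. *Unconventional Computation and Natural Computation*, 232–256, 2019.

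## Appendix

*Proof of Prop. 9.* The potential $\sin^2(Mt/2)$ has the largest curvature at zero that degree $M$ permits, but it returns to zero at multiples of $2\pi/M$. We lift these troughs by averaging over slightly lower frequencies. Put
$$c=\frac2{\pi^2},\qquad M=\Big\lceil\frac2\pi\sqrt n+c\log n\Big\rceil+15 .$$
Throughout, $t=\pi s$ with $0\le s\le1$, and $n$ is sufficiently large. In particular, $M^2\le n$.

*Step 1: the frequency shift.* Let $Y_1,Y_2,\dots$ be independent Poisson variables with means $c/j^2$. The sum $X=\sum_jjY_j$ is almost surely finite. From $\sum_{j\ge1}(1-\cos jt)/j^2=\pi t/2-t^2/4$ we obtain
$$|\mathbb Ee^{iXt}|=e^{-(s-s^2/2)}\le1-s+s^2,$$
where we used $e^{-y}\le1-y+y^2/2$ with $0\le y=s-s^2/2\le s$.

Let $X'=\sum_{j\le M}jY_j$ and $Z=\min\{X',M\}$. Then $\mathbb EZ\le\mathbb EX'\le c(1+\log M)$ and $\operatorname{Var}X'=cM$. A union bound and Markov's inequality for $X'^2$ give
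$$\mathbb P(Z\ne X)\le\frac cM+\frac{cM+c^2(1+\log M)^2}{M^2}\le\frac1{2M},$$
since $2c<\frac12$. Thus $|\mathbb Ee^{iZt}|\le1-s+s^2+1/M$.

Let $D$ be distributed as $Z$ with probability $1-12/M$, and uniformly on $\{0,\dots,M\}$ otherwise. For $s\ge1/M$, the characteristic function of the uniform law has modulus at most $1/((M+1)\sin(\pi/2M))\le\frac23$. Since $1-s+s^2\ge\frac34$, we get
$$|\mathbb Ee^{iDt}|\le\Big(1-\frac{12}M\Big)(1-s+s^2)+\frac1M+\frac8M\le1-s+s^2\qquad\text{for }s\ge\frac1M. \tag{11}$$

*Step 2: the potential.* Put $\Omega=M/2-D$ and
$$u(t)=1-\cos^4(t/2)\,\big(\mathbb E\cos\Omega t\big)^2 .$$
The sum and the difference of any two values of $\Omega$ are integers in $[-M,M]$. Hence $u$ is a cosine polynomial of degree at most $M+2\le\frac2\pi\sqrt n+c\log n+18$. It takes values in $[0,1]$, with $u(0)=0$ and $u(\pi)=1$, so it is the potential of a coupling in $\mathcal G_{M+2}$. It remains to verify (8).

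*Step 3: the range $1/M\le s<1$.* The product formula for the cosine gives $0\le\cos(\pi s/2)\le1-s^2$. Since $|\mathbb E\cos\Omega t|\le|\mathbb Ee^{iDt}|$, inequality (11) yields
$$\sqrt{1-u(t)}\le(1-s^2)^2(1-s+s^2)=(1-s)(1-s^2)(1+s^3)<1-s .$$
Therefore $u(t)>2s-s^2\ge\Psi_n(s)$.

*Step 4: the range $0<s<1/M$.* Let $\Lambda=\pi^2\,\mathbb E\Omega^2$. By Jensen's inequality, $\Lambda\ge\pi^2(1-12/M)(M/2-\mathbb EZ)^2$. Using $2\log M\le\log n$, we find
$$\sqrt\Lambda\ge\pi\Big(\frac M2-c\log M-7\Big)\ge\sqrt n+\frac\pi2 .$$
In particular, $\Lambda\ge n+22$.

Put $y=\pi Ms/2$, so that $|\Omega t|\le y<\pi/2$. Since $\sin y/y$ decreases on $(0,\pi/2]$,
$$u(t)\ge1-\mathbb E\cos^2\Omega t=\mathbb E\sin^2\Omega t\ge\Lambda s^2\Big(\frac{\sin y}y\Big)^2 .$$
If $s\ge5/n$, the right-hand side is at least $4ns^2/\pi^2\ge20s/\pi^2>2s\ge\Psi_n(s)$.

If $s<5/n$, then $(\sin y/y)^2\ge1-y^2/3\ge1-21/n$, because $M^2\le n$. Hence
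$$u(t)\ge(n+22)\Big(1-\frac{21}n\Big)s^2>ns^2\ge\Psi_n(s).$$
This establishes (8) on all of $(0,1)$. ∎
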